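# Learning Certified Controllers for Linearly Parameterized Systems With Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learned controllers usually require either known dynamics or well-behaved noise. We study systems $x_{k+1}=\theta\phi(x_k,u_k)+w_k$ in $\mathbb R^n$, with $d$ known features and an unknown matrix $\theta$. The noise is i.i.d., and its distribution is unknown and completely arbitrary. The task is to reach a goal within $K$ steps without leaving a bounded safe set. We assume known bounds on the features, on $\theta$, and on the Lipschitz constant $\lambda$ of the dynamics. The learner sees only its own episodes, which restart after success or failure.

We prove that $O(K^3nd^3\ell^3/\varepsilon^2)$ episodes suffice to obtain a controller and a high-confidence lower bound on its success probability. This bound is within $\varepsilon$ of the best probability of succeeding with a margin $\delta$. Here $\ell$ is $K\ln\lambda$ plus a logarithm of the other parameters, including $1/\delta$. No stability, controllability, or excitation is needed, and the same method has square-root regret. The proof replaces the usual ellipsoidal analysis by a pigeonhole argument on subset sums of features. We also show that convex parameter confidence sets can need exponentially many episodes in $K$. The same holds for every learner once a bi-Lipschitz link function is applied to the linear model. Our results concern data only: the algorithm is not computationally efficient.

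## 1. Introduction

**Reach-avoid control.** A reach-avoid task asks a controller to bring a stochastic system into a goal region, within a deadline, without leaving a safe region. In safety-critical use, the controller should come with a *certificate*: a lower bound on its success probability that holds with high confidence.

**Two unknowns.** Badings et al. (2023a) derive such certificates for linear systems with known matrices, using samples of a noise whose distribution is unknown. They leave open how to learn the dynamics and the noise together. The difficulty is circular. The noise can be observed only after the dynamics have been subtracted, while estimators of the dynamics rely on properties of the noise.

**The Gaussian assumption.** For dynamics that are linear in unknown parameters, Kakade et al. (2020) learn near-optimal controllers from polynomially many episodes if the noise is Gaussian. For general light-tailed noise, the bounds that we know convert a parameter error into a performance error through a Lipschitz constant (Osband & Van Roy, 2014; Curi et al., 2020). This constant can grow exponentially with the horizon.

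**Parameter accuracy is the wrong target.** Suppose that the noise is uniform on a grid of spacing $1/H$ in $[0,1)$. A shift of the dynamics by $1/H$ is almost invisible, whereas a shift by $1/(2H)$ is detected from one sample. An expanding system can turn the smaller shift into the difference between success and failure in about $\log_2H$ steps. The plausible parameters thus resemble a piece of a lattice, and their convex hull contains models that behave very differently.

**Problem statement.** We solve the following problem.

> Given a system that is linear in unknown parameters and has additive i.i.d. noise of arbitrary unknown distribution, use polynomially many episodes to find a reach-avoid controller with a certificate. The certificate must nearly match the best probability of completing the task with a prescribed margin.

**A distance defined by the task.** An arbitrary distribution cannot be learned in total variation. We therefore compare distributions only through the translates of a finite family of value functions. The resulting distance can be estimated, and it is invariant under translation. This builds on the observation of Badings et al. (2023a, Corollary 3) that transition probabilities depend only on the position of a region relative to the noiseless successor state.

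**Subset sums.** Translation invariance means that a model which is accurate at feature vectors $z_1,z_2,z_3$ is also accurate at $z_1-z_2+z_3$. It need not be accurate at $(z_1+z_2)/2$, so we cannot extrapolate by linear algebra. However, among sufficiently many bounded vectors, two subsets must have almost the same sum. The number of vectors needed is *logarithmic* in the precision. Exponentially fine precision therefore has only a polynomial cost.

**Contributions.** We assume a bounded safe set, known bounded features, and known parameter and Lipschitz bounds (Assumption 1). We obtain three groups of results.

1. A certificate within $\varepsilon$ of the optimum with margin $\delta$ can be learned from $O(K^3nd^3\ell^3/\varepsilon^2)$ episodes, for every noise distribution (Theorem 2). The regret against this optimum grows as the square root of the number of episodes, up to logarithms (Theorem 1).
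2. Polynomial bounds follow for linear systems with unknown matrices. In fixed dimension, they also follow for unknown analytic dynamics with known analyticity bounds (Corollaries 1 and 2).
3. Convex parameter confidence sets can require exponentially many episodes (Theorem 3). Linearity in the parameters cannot be relaxed to generalized linearity (Theorem 4). A dependence on $\log(1/\delta)/\varepsilon^2$ is unavoidable (Theorem 5).

## 2. Foundations and Outline

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $a_+=\max(a,0)$. The translate of a probability measure $P$ by a vector $v$ is $P+v$. The letter $C$ denotes absolute constants. Ties are broken by fixed measurable rules.

### 2.1 Linearly Parameterized Systems

We consider the system

$$x_{k+1}=f(x_k,u_k)+w_k, \tag{1}$$

with state $x_k\in\mathbb R^n$ and input $u_k$ in a compact set $\mathcal U\subset\mathbb R^p$. The noise variables are i.i.d. across steps and episodes. Their law $\mu$ is **any** Borel probability measure on $\mathbb R^n$. It may have atoms, be singular, or have no moments.

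We are given Borel sets $\mathcal X_G\subset\mathcal X_S\subset\mathbb R^n$, called the goal and the safe set. We are also given an initial state $x_0\in\mathcal X_S\setminus\mathcal X_G$ and a horizon $K\ge1$.

**Assumption 1.** We have $f=\theta\phi$ for an unknown $\theta$ in a known set $\Theta\subset\mathbb R^{n\times d}$. The map $\phi:\mathcal X_S\times\mathcal U\to\mathbb R^d$ is known and continuous, and $|\phi|\le1$. There are known constants $R,\lambda\ge1$ such that:

- $|x|\le R$ on $\mathcal X_S$, and $|\vartheta|\le R$ on $\Theta$;
- $x\mapsto\vartheta\phi(x,u)$ is $\lambda$-Lipschitz on $\mathcal X_S$ for all $\vartheta\in\Theta$ and $u\in\mathcal U$.

**Example 1 (Amplifier).** Let $K\ge4$ and $H=2^{K-3}$. The state is $(a,b,c)$, it starts at zero, and

$$a_{k+1}=\omega+u_k+w_k,\qquad b_{k+1}=\operatorname{tent}(b_k)+(1-|c_k-1|)_+\,a_k,\qquad c_{k+1}=c_k+1 .$$

Here $\operatorname{tent}(b)=2\operatorname{dist}(b,\mathbb Z)$, the parameter $\omega\in[0,1]$ is unknown, and $\mathcal U=[-1,0]$. The noise is uniform on $\{0,1/H,\dots,(H-1)/H\}$. Let

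$$\mathcal X_S=(-3,3)^2\times(-1,K+1),\qquad \mathcal X_G=(-3,3)\times(\tfrac12,\tfrac32)\times(K-\tfrac12,K+1).$$

Assumption 1 holds with $d=4$, $\lambda=4$ and $R=O(K)$. The state never leaves $\mathcal X_S$ within the horizon, and $b_2=a_1$. Iterating the tent map gives

$$b_K=2\operatorname{dist}(Ha_1,\mathbb Z)=2\operatorname{dist}\big(H(\omega+u_0),\mathbb Z\big). \tag{2}$$

Thus, the goal is reached exactly when $\operatorname{dist}(H(\omega+u_0),\mathbb Z)>1/4$.

### 2.2 Problem Statement

A controller $\pi$ chooses each input from the past of the trajectory. An *episode* starts at $x_0$ and ends when the state enters $\mathcal X_G$, leaves $\mathcal X_S$, or reaches time $K$. It is a success if it ends in $\mathcal X_G$. We denote the success probability by $\Pr^\pi$. The learner chooses a controller for each episode and observes all of its states, including the last.

For a margin $\delta\in(0,1]$ and a set $\mathcal X$, let $\mathcal X^\delta=\{x:\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X)\ge\delta\}$. Let $\Pr^\star_\delta$ be the supremum, over all controllers, of the probability of reaching $\mathcal X_G^\delta$ within $K$ steps without first leaving $\mathcal X_S^\delta$. These controllers may use $f$ and $\mu$.

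> Given $\varepsilon,\alpha\in(0,1)$ and $\delta$, return a controller $\pi$ and a number $\eta$ such that, with probability at least $1-\alpha$,
> $$\Pr{}^\pi\ \ge\ \eta\ \ge\ \Pr{}^\star_\delta-\varepsilon .$$

The certificate $\eta$ concerns the original task. The margin enters only the benchmark.

### 2.3 An Iterative Learning Scheme

The learner works in rounds. It first uses earlier transitions to attach a noise model to each candidate parameter (Section 3). It then repeatedly runs the controller of the most optimistic candidate that has not been refuted by a test. Section 4 shows that unrefuted candidates are rarely inaccurate. Section 5 assembles the algorithm, and Section 6 gives the lower bounds.

## 3. Sample-Based Models

Fix a round of $T$ episodes, where $T$ is a multiple of $K$, and a failure probability $\gamma\in(0,1)$. Set

$$\Lambda=\frac{(K+1)\lambda^K}{\delta},\quad h=\frac1{\Lambda T},\quad \iota=\ln\frac{8R\Lambda T^2}{\gamma},\quad M=\frac TK,\quad \zeta=9\sqrt{\frac{nd\iota}{M}} . \tag{3}$$

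For later use, we allow a small modeling error. Throughout the analysis of one round, we need only $\sup|f-\theta\phi|\le h$ for some $\theta\in\Theta$.

### 3.1 Candidate Models

**Parameters.** Let $\Theta^\circ$ be a maximal $h$-separated subset of $\Theta$. By comparing volumes, it has at most $(3R\Lambda T)^{nd}$ elements. It contains a matrix $\theta^\circ$ with $|\theta^\circ-\theta|\le h$. The learner does not know which one.

**Noise.** Take the first transition of each of $T$ earlier episodes, which may have used any controllers. Record a transition as a pair $(z,y)$, where $z=\phi(x,u)$ and $y$ is the successor state. Split these pairs into $K$ consecutive batches of size $M$. Number the batches *backward*, so that batch $K-1$ is the oldest.

For $\vartheta\in\Theta^\circ$, let $\nu_k^\vartheta$ be the empirical law of the residuals $y-\vartheta z$ in batch $k$. At step $k$, candidate $\vartheta$ predicts the successor distribution

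$$P_k^\vartheta(z)=\nu_k^\vartheta+\vartheta z,\qquad z\in\mathbb R^d .$$

**Values.** Define two ramp functions $g\le s$ by

$$g(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X_G)/\delta\},\qquad s(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X_S)/\delta\}.$$

Put $V_K^\vartheta=g$. For $k<K$ and $x\in\mathcal X_S$, put

$$Q_k^\vartheta(x,u)=\int V_{k+1}^\vartheta\,dP_k^\vartheta(\phi(x,u)),\qquad V_k^\vartheta(x)=g(x)+\big(s(x)-g(x)\big)\max_{u\in\mathcal U}Q_k^\vartheta(x,u).$$

Outside $\mathcal X_S$, put $V_k^\vartheta=0$. The feedback controller $\pi^\vartheta$ applies a maximizing input.

**Lemma 1.** *Each $V_k^\vartheta$ satisfies $g\le V_k^\vartheta\le s$ and is $\Lambda$-Lipschitz on $\mathbb R^n$.*

*Proof.* The bounds follow by induction. Suppose that $V_{k+1}^\vartheta$ is $\Lambda_{k+1}$-Lipschitz. Then $q=\max_uQ_k^\vartheta$ is $\lambda\Lambda_{k+1}$-Lipschitz on $\mathcal X_S$. There we have $V_k^\vartheta=(1-q)g+qs$, which is $(1/\delta+\lambda\Lambda_{k+1})$-Lipschitz. If $x\in\mathcal X_S$ and $x'\notin\mathcal X_S$, then $0\le V_k^\vartheta(x)-V_k^\vartheta(x')\le s(x)\le|x-x'|/\delta$. Starting from $\Lambda_K=1/\delta$ proves the claim. ∎

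### 3.2 Accuracy of the Best Candidate

**Definition 1.** The *tests* at step $k$ are the functions $\psi(y)=V_{k+1}^\vartheta(v+y)$, with $\vartheta\in\Theta^\circ$ and $v\in\mathbb R^n$. For probability measures $P$ and $P'$, let

$$D_k(P,P')=\sup_\psi\Big|\int\psi\,dP-\int\psi\,dP'\Big| .$$

This is a pseudometric with values in $[0,1]$. The tests are $\Lambda$-Lipschitz and closed under translation, so

$$D_k(P+v,P'+v)=D_k(P,P'),\qquad D_k(P+v,P)\le\Lambda|v| . \tag{4}$$

**Lemma 2.** *With probability at least $1-\gamma/3$,*

$$D_k\big(P_k^{\theta^\circ}(\phi(x,u)),\ \mu+f(x,u)\big)\le\zeta\qquad\text{for all }k<K,\ x\in\mathcal X_S,\ u\in\mathcal U . \tag{5}$$

The proof is in Appendix A. It uses the fact that the tests at step $k$ depend only on batches older than batch $k$.

**Lemma 3.** *If (5) holds, then $V_0^{\theta^\circ}(x_0)\ge\Pr^\star_\delta-K\zeta$.*

*Proof.* Write $V_k=V_k^{\theta^\circ}$. Run any controller until the first time $\tau$ at which $x_\tau\in\mathcal X_G^\delta$, or $x_\tau\notin\mathcal X_S^\delta$, or $\tau=K$. For $k<\tau$ we have $s(x_k)=1$. Hence, by (5),

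$$V_k(x_k)\ge Q_k^{\theta^\circ}(x_k,u_k)\ge\mathbb E[V_{k+1}(x_{k+1})\mid\text{past}]-\zeta .$$

Also, $V_\tau(x_\tau)\ge g(x_\tau)$, which equals one on $\mathcal X_G^\delta$. Sum over $k$, take expectations, and take the supremum over controllers. ∎

## 4. Sampling-Based Confidence Sets

### 4.1 Pairwise Tests

The *disagreement* of two candidates at step $k$ and feature vector $z$ is

$$e_k(\vartheta,\vartheta';z)=D_k\big(P_k^\vartheta(z),P_k^{\vartheta'}(z)\big).$$

Both measures have finite support, and the value functions are continuous with bounded support. Some test $\psi$ therefore attains the supremum. We choose the same test for both orders of the pair. A transition $(z,y)$ observed at step $k$ receives the *score*

$$\Big(\int\psi\,dP_k^\vartheta(z)-\psi(y)\Big)^2-\Big(\int\psi\,dP_k^{\vartheta'}(z)-\psi(y)\Big)^2 .$$

Let $I_{t,k}$ be the set of episodes of this round, before episode $t$, that made step $k$. Let $z_{i,k}$ be the feature vector of episode $i$ at that step. Write $S_{t,k}(\vartheta,\vartheta')$ for the sum of the step-$k$ scores over $I_{t,k}$. With $\beta=5T\zeta^2$, the confidence set is

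$$\mathcal C_t=\{\vartheta\in\Theta^\circ:\ S_{t,k}(\vartheta,\vartheta')\le\beta\ \text{ for all }\vartheta'\in\Theta^\circ,\ k<K\}.$$

**Lemma 4.** *Condition on earlier data that satisfy (5). With probability at least $1-\gamma/3$, for all $t\le T$ we have $\theta^\circ\in\mathcal C_t$ and*

$$\sum_{i\in I_{t,k}}e_k(\vartheta,\theta^\circ;z_{i,k})^2\le4\beta\qquad\text{for all }\vartheta\in\mathcal C_t,\ k<K .$$

*Proof.* Fix $\vartheta$ and $k$. For one transition, let $a$ and $b$ be the predictions of $\psi(y)$ by $\vartheta$ and $\theta^\circ$. Let $\bar\psi$ be its true conditional mean, and let $e=|a-b|$. All these quantities are determined before $y$ is drawn. The score equals

$$e^2+2(a-b)(b-\bar\psi)+Z,\qquad Z=2(a-b)(\bar\psi-\psi(y)).$$

By (5), the middle term is at least $-2e\zeta\ge-e^2/4-4\zeta^2$.

The variable $Z$ has conditional mean zero and lies in an interval of length $2e$. Hoeffding's lemma shows that $\exp(-\sum Z/2-\sum e^2/8)$ is a supermartingale. By Ville's inequality, except with probability $\gamma'$,

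$$\sum Z\ge-\tfrac14\sum e^2-2\ln(1/\gamma')\qquad\text{at all times.}$$

Take $\gamma'=\gamma/(3K|\Theta^\circ|)$, so that $2\ln(1/\gamma')\le4nd\iota\le T\zeta^2$. A union bound gives, for all $\vartheta$, $k$ and $t$,

$$S_{t,k}(\vartheta,\theta^\circ)\ge\tfrac12\sum_{i\in I_{t,k}}e_k(\vartheta,\theta^\circ;z_{i,k})^2-\beta .$$

Scores are antisymmetric, so $S_{t,k}(\theta^\circ,\vartheta)\le\beta$ for every $\vartheta$. If $\vartheta\in\mathcal C_t$, the left side of the display is at most $\beta$, which proves the second claim. ∎

### 4.2 Extrapolation by Subset Sums

Lemma 4 controls errors on past data. We now transfer this control to new feature vectors.

**Lemma 5 (Three-point inequality).** *For fixed $k,\vartheta,\vartheta'$, the function $e(z)=e_k(\vartheta,\vartheta';z)$ is $2R\Lambda$-Lipschitz on $\mathbb R^d$, and*

$$e(z_1-z_2+z_3)\le e(z_1)+e(z_2)+e(z_3). \tag{6}$$

*Proof.* Put $\nu=\nu_k^\vartheta$, $\nu'=\nu_k^{\vartheta'}$ and $\Delta=\vartheta-\vartheta'$. By (4), we have $e(z)=D_k(\nu+\Delta z,\nu')$, which gives the Lipschitz bound. With $v_i=\Delta z_i$, consider the four measures

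$$\nu+v_1-v_2+v_3,\qquad \nu'-v_2+v_3,\qquad \nu+v_3,\qquad \nu' .$$

By (4), the distances between consecutive measures are $e(z_1)$, $e(z_2)$ and $e(z_3)$. The distance between the first and the last is $e(z_1-z_2+z_3)$. ∎

The next lemma takes the place of the elliptical potential lemma used for linear regression.

**Lemma 6 (Subset-sum bound).** *Let $z_1,\dots,z_J$, with $J\le T$, lie in the unit ball of $\mathbb R^d$. Let $e_1,\dots,e_J:\mathbb R^d\to[0,1]$ be $L$-Lipschitz functions that satisfy (6), where $L>0$. Suppose that $\sum_{i<j}e_j(z_i)^2\le B$ for every $j$. If*

$$m\ge\log_2(T+1)+d\log_2(1+2LT^2),$$

*then*

$$\sum_{j=1}^Je_j(z_j)\le1+m+2m\sqrt{BT} .$$

*Proof.* Call a set of indices *separated* if any two distinct subsets of equal size have sums $\sum z_i$ more than $1/(LT)$ apart.

*Separated sets are small.* All subset sums lie in the ball of radius $T$. By comparing volumes, a separated set $I$ has at most $(1+2LT^2)^d$ subsets of each size. Hence $2^{|I|}\le(T+1)(1+2LT^2)^d$, so $|I|\le m$.

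*Failure of separation permits extrapolation.* Suppose that $I$ is separated and $I\cup\{j\}$ is not. Take two offending subsets and remove their common elements. One of the resulting disjoint sets contains $j$. Thus, $z_j$ is within $1/(LT)$ of a signed sum of vectors indexed by distinct elements of $I$. This sum has exactly one more plus sign than minus signs. Repeated use of (6) gives

$$e_j(z_j)\le\frac1T+\sum_{i\in I}e_j(z_i). \tag{7}$$

*Large errors are rare.* Fix $r>0$ and prepare $\lfloor Bm/r^2\rfloor+1$ empty bins. Process the indices with $e_j(z_j)>r+1/T$ in increasing order. Put each into a bin that remains separated after the insertion.

Such a bin always exists. Otherwise, (7) and the Cauchy–Schwarz inequality would give $\sum_{i\in I}e_j(z_i)^2>r^2/m$ for every bin $I$. Summing over the bins would contradict $\sum_{i<j}e_j(z_i)^2\le B$.

At most $m+Bm^2/r^2$ indices therefore have $e_j(z_j)>r+1/T$. Integrating over $r$ yields

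$$\sum_je_j(z_j)\le1+\int_0^1\min\{T,\ m+Bm^2/r^2\}\,dr\le1+m+2m\sqrt{BT}. \qquad∎$$

## 5. Overall Learning Algorithm

### 5.1 Exploration Phase

> **Algorithm 1 (One round).**
> *Input:* $T$, $\gamma$, and the first transitions of $T$ earlier episodes.
>
> 1. Construct $\Theta^\circ$ and the value functions $V_k^\vartheta$ of Section 3.
> 2. For $t=1,\dots,T$:
>    - Choose $\vartheta_t\in\mathcal C_t$ that maximizes $V_0^\vartheta(x_0)$. If $\mathcal C_t$ is empty, choose any candidate.
>    - Run one episode with $\pi_t=\pi^{\vartheta_t}$ and update the scores.

**Proposition 1.** *Let Assumption 1 hold, with $f=\theta\phi$ relaxed to $\sup|f-\theta\phi|\le h$. With probability at least $1-\gamma$,*

$$\sum_{t=1}^T\big(\Pr{}^\star_\delta-\Pr{}^{\pi_t}\big)_+\le300\sqrt{K^3nd^3\iota^3\,T} .$$

*Proof.* Let $\tau$ be the length of episode $t$, and define

$$X_t=\sum_{k<\tau}e_k(\vartheta_t,\theta^\circ;z_{t,k})\in[0,K].$$

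Let $b_t\ge0$ be its conditional mean given the history before that episode. By the Azuma–Hoeffding inequality,

$$\sum_tb_t\le\sum_tX_t+K\sqrt{T\iota/2}$$

except with probability $\gamma/3$. We work on the intersection of this event with those of Lemmas 2 and 4.

*One episode.* Write $V_k=V_k^{\vartheta_t}$. For $k<\tau$, we have $g(x_k)=0$. Since $V_{k+1}$ is a test, (5) and the triangle inequality give

$$V_k(x_k)\le Q_k^{\vartheta_t}(x_k,u_k)\le\mathbb E[V_{k+1}(x_{k+1})\mid\text{past}]+e_k(\vartheta_t,\theta^\circ;z_{t,k})+\zeta .$$

If the episode fails, then $V_\tau(x_\tau)=0$. Consequently, $V_0(x_0)\le\Pr^{\pi_t}+b_t+K\zeta$. Since $\theta^\circ\in\mathcal C_t$, the choice of $\vartheta_t$ and Lemma 3 give $V_0(x_0)\ge\Pr^\star_\delta-K\zeta$. Hence

$$\big(\Pr{}^\star_\delta-\Pr{}^{\pi_t}\big)_+\le b_t+2K\zeta .$$

*All episodes.* Fix $k$ and consider the episodes that made step $k$. By Lemmas 4 and 5, Lemma 6 applies to the functions $e_k(\vartheta_t,\theta^\circ;\cdot)$, with

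$$L=2R\Lambda,\qquad B=4\beta=20T\zeta^2,\qquad m=3d\iota .$$

Since $T\zeta\ge9$ and $m\ge3$, their errors sum to at most $1+m+9mT\zeta\le10mT\zeta$. Summing over $k$ bounds the left side of the proposition by

$$10KmT\zeta+K\sqrt{T\iota/2}+2KT\zeta\le11KmT\zeta=297\sqrt{K^3nd^3\iota^3T}. \qquad∎$$

Repeating rounds bounds the excess failure probability accumulated during learning.

**Theorem 1 (Regret).** *Under Assumption 1, for any $\delta\in(0,1]$ and $\alpha\in(0,1)$, there is a learner with the following property. For every $\theta\in\Theta$ and every $\mu$, with probability at least $1-\alpha$, its controllers satisfy*

$$\sum_{t=1}^N\big(\Pr{}^\star_\delta-\Pr{}^{\pi_t}\big)_+\le C\sqrt{K^3nd^3\ell_N^3\,N}\qquad\text{for all }N\ge1,$$

*where $\ell_N=K\ln\lambda+\ln\big(2RKN/(\delta\alpha)\big)$.*

*Proof.* Run $K$ arbitrary episodes, which contribute at most $\min(K,N)\le\sqrt{KN}$. Then run rounds $j=0,1,\dots$ with $T_j=2^jK$ and $\gamma_j=2^{-j-1}\alpha$. Exactly $T_j$ episodes precede round $j$, as Algorithm 1 requires.

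By a union bound, Proposition 1 holds in all rounds with probability at least $1-\alpha$. A round that starts within the first $N$ episodes has $T_j\le N$ and $\iota\le C\ell_N$. Over these rounds, $\sum_j\sqrt{T_j}\le4\sqrt N$. The summands in Proposition 1 are nonnegative, so it also covers an unfinished round. ∎

### 5.2 Certification Phase

**Theorem 2 (Certified synthesis).** *Let Assumption 1 hold, let $\delta\in(0,1]$ and $\varepsilon,\alpha\in(0,1)$, and put*

$$\ell=K\ln\lambda+\ln\frac{2RKnd}{\delta\varepsilon\alpha}.$$

*There is a learner that uses at most*

$$C\,\frac{K^3\,n\,d^3\,\ell^3}{\varepsilon^2}$$

*episodes and returns a deterministic time-varying state-feedback controller $\pi$ and a number $\eta$. For every $\theta\in\Theta$ and every $\mu$, with probability at least $1-\alpha$,*

$$\Pr{}^\pi\ge\eta\ge\Pr{}^\star_\delta-\varepsilon .$$

*Proof.* Take $\gamma=\alpha/3$ and $T=K\lceil C'K^2nd^3\ell^3/\varepsilon^2\rceil$. Then $\iota=O(\ell+\ln C')$. For a sufficiently large absolute constant $C'$, the bound of Proposition 1 is at most $\varepsilon T/8$.

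Run $T$ arbitrary episodes and then Algorithm 1. Except with probability $\alpha/3$, at least half of the controllers $\pi_t$ satisfy $\Pr^{\pi_t}\ge\Pr^\star_\delta-\varepsilon/4$. Draw $J=\lceil\log_2(3/\alpha)\rceil$ of the $T$ controllers independently and uniformly. Except with a further probability $\alpha/3$, one of them satisfies this inequality.

Run each drawn controller for $\lceil8\ln(6J/\alpha)/\varepsilon^2\rceil$ new episodes. By Hoeffding's inequality, all observed success frequencies are within $\varepsilon/4$ of their means, except with probability $\alpha/3$. Return the controller with the highest frequency, and let $\eta$ be that frequency minus $\varepsilon/4$. Both required inequalities follow. The validation uses $O(\ell^2/\varepsilon^2)$ episodes. ∎

**Remark 1 (Role of the margin).** If $\mathcal X_S$ and $\mathcal X_G$ are open, every successful trajectory has some positive margin. Hence $\Pr^\star_\delta$ increases to $\sup_\pi\Pr^\pi$ as $\delta\downarrow0$, for every $\mu$.

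Suppose instead that $\mu$ has a density bounded by $\rho$ and that $x_0\in\mathcal X_S^\delta$. A union bound over the steps gives

$$\sup_\pi\Pr{}^\pi-\Pr{}^\star_\delta\le K\rho\,\operatorname{vol}\big((\mathcal X_S\setminus\mathcal X_S^\delta)\cup(\mathcal X_G\setminus\mathcal X_G^\delta)\big).$$

If this volume is $O(\delta)$, as it is for polytopes, Theorem 2 competes with the exact optimum at a cost that is polylogarithmic in $\rho$.

### 5.3 Linear and Analytic Systems

**Corollary 1 (Unknown linear systems).** *Let $f(x,u)=Ax+Bu$, where $A$ and $B$ are unknown but have known norm bounds, including a bound $\lambda\ge1$ on the operator norm of $A$. Let $\mathcal X_S$ be bounded. Then Theorems 1 and 2 hold with $d=n+p$, without any stability or controllability assumption.*

*Proof.* Take $\phi$ to be $(x,u)$ divided by a bound on its norm, and rescale $[A\ B]$ accordingly. ∎

Because the precision enters only logarithmically, we can also treat dynamics for which no finite feature representation is given.

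**Corollary 2 (Unknown analytic systems).** *Let $\mathcal X_S\times\mathcal U\subset[-1,1]^{n+p}$. Suppose that $f$ extends holomorphically to a known complex neighborhood of this cube, with a known bound there. For every $\mu$, the guarantee of Theorem 2 can be obtained from*

$$O\Big(\frac{K^3}{\varepsilon^2}\Big(K+\ln\frac2{\delta\varepsilon\alpha}\Big)^{3(n+p)+3}\Big)$$

*episodes. The implicit constant depends only on $n$, $p$, the neighborhood, and the bound.*

The proof is in Appendix B.

## 6. Analytical Examples

### 6.1 Convex Parameter Sets Can Need Exponentially Many Episodes

A common approach learns a convex confidence set for the parameters and then designs a controller that works throughout that set. In Example 1, we have $\Pr^\star_{1/4}=1$. Theorem 2 thus certifies a success probability of $0.9$ from polynomially many episodes in $K$. Convex sets cannot do so, even when the noise law is known.

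**Theorem 3.** *In Example 1, suppose that a learner uses $N\le2^{K-3}/(10K)$ episodes and returns an interval that contains $\omega$ with probability at least $0.9$, for every $\omega$. When $\omega=0$, with probability at least $0.7$, no controller has success probability above $1/2$ for all parameters in that interval.*

*Proof.* For any input, the transition laws for $\omega=0$ and $\omega=1/H$ have total variation distance $1/H$. The laws of all observations therefore differ by at most $NK/H\le0.1$. Under $\omega=0$, the interval contains both values, and hence $[0,1/H]$, with probability at least $0.7$. By (2), the success probability of any controller averages to $1/2$ over this range. ∎

### 6.2 Linearity in the Parameters Matters

We now replace the first equation of Example 1 by

$$a_{k+1}=\sigma(\omega+u_k)+w_k,\qquad \sigma(v)=v+\tfrac12\big(1/H-|v|\big)_+ .$$

The known link function $\sigma$ has slopes between $1/2$ and $3/2$. With $J=\lfloor\sqrt H\rfloor$, restrict both $\omega$ and $-u_k$ to $\{0,1/H,\dots,(J-1)/H\}$.

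**Theorem 4.** *In this system, $\Pr^\star_{1/4}=1$ for every $\omega$. For every learner that uses $N$ episodes, there is an $\omega$ for which the returned controller has expected success probability at most $(2NK+1)/J$. Thus, $\Omega(2^{K/2}/K)$ episodes are needed to reach $1/2$, even though the noise law is known.*

*Proof.* We have $H\sigma(\omega+u)=1/2$ if $u=-\omega$. Otherwise, this number is an integer. An episode therefore succeeds exactly when $u_0=-\omega$, and it then has margin $1/4$.

Draw $\omega$ uniformly. Compare the system with a reference system in which $a_{k+1}=u_k+w_k$. Whenever $u_k\ne-\omega$, the two transition laws differ by at most $\omega\le1/J$ in total variation. We can thus couple the learning runs so that, except with probability $NK/J$, they agree until the input $-\omega$ is used.

The reference run is independent of $\omega$. It uses at most $NK+1$ inputs, counting the first input of the returned controller. These include $-\omega$ with probability at most $(NK+1)/J$. Adding the two probabilities and choosing the worst $\omega$ proves the claim. ∎

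In this family, the differences between two models at any two inputs agree up to a factor of three. Its eluder dimension, in the sense of Russo and Van Roy (2013), is therefore bounded by a constant. Its metric entropy is at most $\ln J=O(K)$. These two standard complexity measures do not ensure polynomial learning under arbitrary noise.

### 6.3 The Margin Cannot Be Removed

**Theorem 5.** *For every integer $q\ge1$ and every $\varepsilon\le1/16$, there is a system satisfying Assumption 1, with known dynamics and with $n,d,K,R,\lambda$ bounded by absolute constants, for which the following holds with $\delta=2^{-q}$. Every learner that uses at most $q/(768\varepsilon^2)$ episodes returns, for some $\mu$ and with probability at least $1/7$, a controller with $\Pr^\pi<\Pr^\star_\delta-\varepsilon$.*

The proof is in Appendix C.

## 7. Related Work

**Data-driven abstractions.** Badings et al. (2023a) and Gracia et al. (2024) certify controllers under unknown noise when the dynamics are known. Badings et al. (2023b) add robustness to a given convex set of parameters. Theorem 3 shows a limit on learning such a set from data. Jackson et al. (2021) learn the dynamics by Gaussian process regression under sub-Gaussian noise. Nazeri et al. (2026) and Zhang and Soudjani (2026) estimate transitions over a partition, whose size grows exponentially with the dimension. Our bound is polynomial in the dimension, but it needs a linear parameterization.

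**Learning nonlinear regulators.** The closest result is that of Kakade et al. (2020), who prove square-root regret for the same form of dynamics under isotropic Gaussian noise. In that case their result is stronger: it needs no margin or Lipschitz bound and allows infinitely many features. Osband and Van Roy (2014) allow sub-Gaussian noise, with regret proportional to a Lipschitz constant of the value function. The general bound of Curi et al. (2020) has a factor exponential in the horizon. Our bound depends polynomially on the *logarithm* of that Lipschitz constant. We know of no earlier polynomial bound for arbitrary unknown noise. For known dynamics with finitely many noise values, see Wan et al. (2024).

**System identification.** Simchowitz et al. (2018) bound parameter errors for linear systems under light-tailed noise, and Yang and Shin (2026) do so under moment assumptions. Hu and Li (2026) estimate the dynamics jointly with the noise covariance. For regression with suitably spread designs, d'Orsi et al. (2021) need only a lower bound on the probability of small noise. Our method never has to identify the parameters. The hardness results of Tsiamis et al. (2022) concern stabilization and online quadratic control, and do not conflict with our episodic guarantee.

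**Proof techniques.** Several ingredients are borrowed. Empirical residual models are used by Kannan et al. (2022). Pairwise tests go back to minimum-distance estimation (Yatracos, 1985), and Sun et al. (2019) combine tests based on value functions with optimism. The placement of indices into bins follows Russo and Van Roy (2013).

Our separated sets are an approximate version of the dissociated sets of additive combinatorics (Tao & Vu, 2006). Extrapolation through additive relations also underlies self-correction (Blum et al., 1993) and the learning of integer lattices (Helmbold et al., 1992). The new step is to obtain such relations between *prediction errors* from a translation-invariant distance, and to use them to bound exploration (Lemmas 5 and 6).

## 8. Concluding Remarks and Future Work

For bounded, Lipschitz, linearly parameterized dynamics, an arbitrary distribution of the additive i.i.d. noise is no obstacle to polynomial learning of certified controllers, provided that the benchmark has a margin.

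**Computation.** Algorithm 1 enumerates exponentially many candidates and solves a dynamic program for each. It remains open which subclasses admit efficient algorithms.

**Optimal exponents.** Theorem 5 shows that the order $\varepsilon^{-2}$ is optimal up to logarithms and that some dependence on the margin is necessary. We do not claim that the exponents of $K$, $d$ and $\ell$ are optimal.

**Safety during learning.** Our learner needs resets and may fail while it explores. Theorem 1 bounds the accumulated excess failure probability, but it does not make each episode safe.

**Other noise models.** We use full state observations, independence, and additivity. Extensions to correlated or state-dependent noise would need further ideas.

## Appendix A. Proof of Lemma 2

Fix $k$ and condition on all episodes that precede batch $k$. The tests at step $k$ are now fixed. The noise values $w^{(1)},\dots,w^{(M)}$ of batch $k$ are i.i.d. with law $\mu$. Let $\hat\mu$ be their empirical law.

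**Covering the tests.** The vector $(V_{k+1}^\vartheta(v+w^{(i)}))_{i\le M}$ is zero unless $v$ lies in one of the $M$ balls of radius $R$ centered at the points $-w^{(i)}$. Each ball has an $h$-net with at most $(3R\Lambda T)^n$ points. By Lemma 1, all these vectors are therefore within $\Lambda h=1/T$, in maximum norm, of a family of at most

$$N_c=2M(3R\Lambda T)^{nd+n}$$

vectors in $[0,1]^M$. By (3), we have $\ln(2N_c)\le2nd\iota$.

**Concentration.** We use three standard facts (Boucheron et al., 2013).

- Symmetrization bounds $\mathbb E D_k(\hat\mu,\mu)$ by twice the expected supremum of the absolute Rademacher averages of the tests.
- For $N_c$ vectors in $[0,1]^M$, this expected supremum is at most $\sqrt{2\ln(2N_c)/M}$.
- A function of $M$ independent variables with differences bounded by $1/M$ exceeds its mean by $r$ with probability at most $e^{-2Mr^2}$.

Thus, except with probability $e^{-\iota}\le\gamma/(3K)$,

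$$D_k(\hat\mu,\mu)\le\frac2T+4\sqrt{\frac{nd\iota}M}+\sqrt{\frac\iota{2M}} .$$

**Rounding the parameter.** We have $\sup|f-\theta^\circ\phi|\le2h$. Each residual for $\theta^\circ$ is therefore within $2h$ of its noise value. Each atom of $P_k^{\theta^\circ}(\phi(x,u))$ is within $4h$ of the corresponding atom of $\hat\mu+f(x,u)$. By Lemma 1 and (4), the left side of (5) is at most $4/T+D_k(\hat\mu,\mu)$.

Since $\iota\ge\ln16$ and $T\ge\sqrt M$, we have $6/T\le4\sqrt{\iota/M}$. The total is thus at most $\zeta$. A union bound over $k$ completes the proof. ∎

## Appendix B. Proof of Corollary 2

Constants in this proof may depend on $n$, $p$, the neighborhood, and the bound on $f$.

The neighborhood contains a product of closed Bernstein ellipses with a common parameter $\varrho>1$. A function that is holomorphic and bounded by $G$ on such an ellipse has Chebyshev coefficients of modulus at most $2G\varrho^{-j}$ (Trefethen, 2013, Theorem 8.1). Applying this in each variable, the coefficient of $f$ with a multi-index of total degree $j$ is $O(\varrho^{-j})$.

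Let $\phi$ consist of the $d\le(J+1)^{n+p}$ tensor Chebyshev polynomials of total degree at most $J$, divided by $\sqrt d$. Let $\Theta$ consist of all coefficient arrays that satisfy the above bounds, multiplied by $\sqrt d$. On $[-1,1]$, the Chebyshev polynomial of degree $j$ is bounded by one and its derivative by $j^2$. We can therefore take $\lambda=O(1)$, independently of $J$, and $R=O(\sqrt d)$.

Truncation gives $\sup|f-\theta\phi|=O(\varrho^{-J/2})$ for some $\theta\in\Theta$. This is at most $h$ for some $J=O(\ln(\Lambda T))$. Proposition 1 then applies with $d=O(\ln^{n+p}(\Lambda T))$.

Put $\bar\ell=K+\ln(2/(\delta\varepsilon\alpha))$ and $T=K\lceil C'K^2\bar\ell^{\,3(n+p)+3}/\varepsilon^2\rceil$. With $\gamma=\alpha/3$, both $\ln(\Lambda T)$ and $\iota$ are $O(\bar\ell+\ln C')$. For large $C'$, the bound of Proposition 1 is at most $\varepsilon T/8$. The rest of the proof of Theorem 2 is unchanged. ∎

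## Appendix C. Proof of Theorem 5

**The system.** Let $\mathcal U=\{0,2^{-q},\dots,1-2^{-q}\}$, and let $u[j]$ be the $j$th binary digit of $u$. The noise takes the values

$$w_{j,i}=1+\frac{2j-2+i}{2q},\qquad j=1,\dots,q,\quad i\in\{0,1\}.$$

Put $E=\{(u,w_{j,u[j]}):u\in\mathcal U,\ j\le q\}$. Start at $(a,b,c)=(0,0,1)$, with $K=2$ and

$$a_{k+1}=u_k,\qquad b_{k+1}=w_k,\qquad c_{k+1}=\min\{1,\operatorname{dist}((a_k,b_k),E)\}.$$

Let $\mathcal X_S=(-3,3)^3$ and $\mathcal X_G=(-3,3)^2\times(-\delta,\delta)$. We have $c_1=1$. If $(u_0,w_0)\in E$, then $c_2=0$ and the episode succeeds with margin $\delta$. Otherwise, $c_2\ge\delta$ and it fails.

**The distributions.** Put $\kappa=8\varepsilon\le1/2$. For $v\in\{0,1\}^q$, let $\mu_v$ give mass $(1+\kappa)/(2q)$ to each $w_{j,v_j}$ and mass $(1-\kappa)/(2q)$ to the other values. The loss of an input $u_0$, relative to $\Pr^\star_\delta=(1+\kappa)/2$, is $\kappa$ times the fraction of digits with $u_0[j]\ne v_j$.

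**The testing bound.** We use Assouad's argument (Tsybakov, 2009). If $v$ and $v'$ differ in one digit, then

$$\mathrm{KL}(\mu_v\|\mu_{v'})=\frac\kappa q\ln\frac{1+\kappa}{1-\kappa}\le\frac{3\kappa^2}q .$$

The learner observes at most $2N$ noise values, where $N\le q/(12\kappa^2)$. By Pinsker's inequality, the corresponding observation laws differ by at most $1/2$ in total variation. For uniform $v$, each digit is therefore wrong with probability at least $1/4$.

For some $v$, the expected loss of the returned controller is thus at least $\kappa/4$. The loss lies in $[0,\kappa]$, so it exceeds $\kappa/8=\varepsilon$ with probability at least $1/7$. ∎
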